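# How Many Corruptions Can an Independence Test Tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Schrab and Kim (2025) construct independence tests that remain valid when an adversary replaces $r$ of the $n$ observed pairs. We ask how large $r$ can be if such a test is also to detect a given alternative $P$. Let $\tau(P)$ be the total variation distance from $P$ to the product measures. We prove that the answer is $n\tau(P)/2$, up to an error $O(n^{2/3}\log^2 n)$. The constant is absolute, and there is no condition on dimension, smoothness or support size. We then show that the exponent $2/3$ is optimal, already for bounded densities on the unit square. In the two-sample problem the corresponding error is $O(\sqrt n)$. Operating within $\delta$ of the breakdown point therefore takes about $\delta^{-2}$ observations for two-sample testing and, in the worst case, about $\delta^{-3}$ for independence testing.

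## 1 INTRODUCTION

A test that keeps its level under $r$ corruptions loses power as $r$ grows, and eventually has none. The point at which this happens limits the robustness that a user can request. Schrab and Kim (2025) determine its order of magnitude, uniformly over alternatives with a given MMD or HSIC separation. Their DC (data corruption) procedure adds $2r\Delta_T$ to the permutation quantile of a statistic $T$ with global sensitivity $\Delta_T$, and their two-sample and independence rates coincide. Their experiments show that the resulting tests can be conservative. This leads us to ask where the limit lies for the best possible test at a given alternative, and whether the two problems still behave alike near it.

**Robust testing.** For two simple hypotheses, the limit is reached when their contamination neighbourhoods meet, and clipped likelihood ratios are optimal before that point (Huber, 1965). Vallinayagam et al. (2026) study the resulting sample complexity, including against adaptive adversaries. They show that a small change in the corruption level can change it by a polynomial factor. Results that lose a constant factor in $r$ therefore say little about the behaviour near the limit.

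**Distribution-free independence tests.** The null of independence is infinite-dimensional and not convex. On a $k\times k$ table, one can cover it by a net and test against each element. The union bound gives up $O(\sqrt{nk\log n})$ corruptions, which is vacuous for large tables and for continuous data. Permutation calibration gives validity on any space, but does not tell us which statistic to use. To our knowledge, no earlier result reaches the optimal corruption fraction, even up to $o(1)$, at a sample size that is uniform over the alternative.

**Outline and summary.** Section 2 gives the framework, an elementary upper limit on $r$, and the two-sample benchmark. Section 3 contains the main results. Theorems 1 and 2 construct a test that comes within $O(n^{2/3}\log^2n)$ of the limit at any prescribed alternative. Theorem 3 shows that a loss of order $n^{2/3}$ is sometimes unavoidable. Section 4 discusses related work and the origins of our techniques, and Section 5 concludes. All proofs are in the supplementary material.

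**Notation.** The spaces $\mathcal Y,\mathcal Z$ are standard Borel, and $[n]=\{1,\dots,n\}$. For a data set $x=((y_i,z_i))_{i\le n}$ and a permutation $\pi$ of $[n]$, let $x^\pi=((y_i,z_{\pi(i)}))_{i\le n}$. The Hamming distance $d_{\rm ham}$ counts the observations at which two data sets differ. We write $Ph=\int h\,dP$ and $d_{\rm TV}(P,Q)=1-\int\min(dP,dQ)$. The marginals of $P$ are $P_Y,P_Z$. The letters $C,c$, and the constants hidden in $\lesssim$ and $O(\cdot)$, are positive absolute constants.

## 2 LIMITS OF TESTING UNDER DATA CORRUPTION

### 2.1 Framework

We use the model of Schrab and Kim (2025). The clean sample is i.i.d. An adversary, who sees it and may randomise, replaces at most $r$ observations. A test has *level $\alpha$ under $r$ corruptions* if it rejects with probability at most $\alpha$ for every null distribution and every adversary. Its *type II error* at an alternative is also taken over the worst adversary.

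For independence testing, the null consists of all product measures on $\mathcal Y\times\mathcal Z$. We set
$$\tau(P)=\inf_{Q_Y,Q_Z}d_{\rm TV}(P,Q_Y\times Q_Z).$$

**Proposition 1 (Upper limit).** *If $2r\ge n\tau(P)+2\sqrt n$, then every independence test with level $\alpha$ and type II error $\beta$ at $P$, under $r$ corruptions, satisfies $\alpha+\beta\ge0.9$.*

The proof is the usual coupling argument. The factor $2$ appears because the data may be corrupted under both hypotheses.

### 2.2 The two-sample benchmark

**Proposition 2 (Two-sample testing).** *Consider two samples of size $n$, the null that they have the same distribution, and an alternative $(P,Q)$. Level $\alpha$ and type II error $\beta$ are achievable under $r$ corruptions if*
$$2r\le n\,d_{\rm TV}(P,Q)-2\sqrt{n\log(1/(\alpha\beta))}.$$
*If $2r\ge n\,d_{\rm TV}(P,Q)+2\sqrt n$, then necessarily $\alpha+\beta\ge0.9$.*

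This case is easy because one linear statistic separates $(P,Q)$ from the whole null. No such statistic exists for independence, since every $P$ is a mixture of product measures.

## 3 INDEPENDENCE TESTING UP TO THE BREAKDOWN POINT

**A separating statistic.** Our main construction is the following.

**Theorem 1 (Separating statistic).** *For every $P$ on $\mathcal Y\times\mathcal Z$ and every $n\ge2$, there is a bounded measurable statistic $T_P$ such that:*

*(i) $|T_P(x)-T_P(x')|\le d_{\rm ham}(x,x')$ for all data sets $x,x'$;*

*(ii) $\mathbb E_\pi T_P(x^\pi)\le0$ for every data set $x$, where $\pi$ is uniform;*

*(iii) $\mathbb E_{P^n}T_P\ge n\tau(P)-Cn^{2/3}\log^2n$.*

**The test.** To cover a class of alternatives, we use a finite list of candidates.

> **Algorithm 1: Robust independence test**
>
> **Inputs:** Data $x$, robustness $r$, level $\alpha$, candidates $P_1,\dots,P_N$.
>
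> Compute $T=\max_{j\le N}T_{P_j}(x)$.
>
> **Output:** Reject independence if $T>r+\sqrt{8n\log(N/\alpha)}$.

**Theorem 2 (Validity and power).** *Let $\alpha,\beta\in(0,1)$.*

*(i) Algorithm 1 has level $\alpha$ under $r$ corruptions.*

*(ii) Let $P$ be within total variation distance $\eta$ of some candidate. The type II error at $P$ under $r$ corruptions is at most $\beta$ whenever*
$$2r\le n\big(\tau(P)-2\eta\big)-Cn^{2/3}\log^2n-4\sqrt{n\log\big(N/(\alpha\beta)\big)}.$$

The term $n^{2/3}$ cannot be improved, even for $N=1$ and $\eta=0$.

**Theorem 3 (Optimality of the exponent).** *For every sufficiently large $n$, there is a distribution $P$ on $[0,1]^2$, with density at most $36$ and $\tau(P)\ge1/2$, with the following property. If*
$$2r\ge n\tau(P)-cn^{2/3},$$
*then every independence test with level $\alpha$ and type II error $\beta$ at $P$, under $r$ corruptions, satisfies $\alpha+\beta\ge0.9$.*

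**Breakdown point.** Take any class of alternatives that is totally bounded in total variation, and use nets with $\eta\to0$ and $\log N=o(n)$. The resulting tests are valid over all product measures. They are consistent at every $P$ in the class for which $\limsup r/n<\tau(P)/2$. By Proposition 1, this threshold is optimal at each such $P$.

**Sample size near breakdown.** Fix $\alpha+\beta<0.9$, and let $r/n=\tau(P)/2-\delta$. By Theorem 2, $O(\delta^{-3}\log^6(1/\delta))$ observations suffice for every $P$. By Theorem 3, there are alternatives for which $c\delta^{-3}$ do not. For two samples, $O(\delta^{-2})$ always suffice. Thus the two problems, which have the same kernel separation rates, differ near the breakdown point.

**Comparison with the DC procedure.** Theorem 1(ii) holds for every data set, so the adversary cannot move our critical value. One multiple of $r$ in the threshold is therefore enough.

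The statistic matters as well. For kernels bounded by $K$ and $L$, the empirical HSIC is at most $\sqrt{KL}$, while dcHSIC adds $8r\sqrt{KL}(n-1)/n^2$ to its quantile. It therefore never rejects once $r\ge n^2/(8(n-1))$. In contrast, $\tau(P)/2$ can be as large as $1/2$.

**Idea of the proofs.** Suppose that a sample from $P$ and a null sample share many pairs. For any witness $\phi$ with values in $[0,1]$, the number of shared pairs is at most the sum of $1-\phi$ over the first sample plus the sum of $\phi$ over the second. The witness must depend on the data, so it can overfit either sample.

We choose it by a fixed point that balances its rows and columns. About $\varepsilon^{-2}$ labelled points then determine it to accuracy $\varepsilon$ in $L^1(P)$. Chaining gives an error per observation of about $\varepsilon+(n\varepsilon)^{-1/2}$, whose minimum has order $n^{-1/3}$.

For the lower bound, a Hadamard matrix of order $R$ creates an $R$-dimensional family of almost optimal product measures. A rank-one perturbation of $P$ of size $R^{-1/2}$ favours one of them. This perturbation is undetectable when $nR^{-1/2}\lesssim R$.

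## 4 RELATED WORK

**Robust testing problems.** Acharya et al. (2021) study discrete identity testing under adaptive corruption, and Canonne et al. (2023) study Gaussian mean testing. Their bounds allow constant or logarithmic losses in the corruption level. Saha and Ramdas (2026) obtain asymptotic instance optimality for sequential robust tests on finite alphabets. Liu and Briol (2024) and Inouzhe Valdes (2026) develop kernel procedures for contamination neighbourhoods. Our results concern the full independence null, with the exact leading constant and a remainder free of the alphabet size.

**Techniques.** Several ingredients of our proofs have standard precedents.

- Recovering a labelling from a small labelled sample comes from dense graph testing (Goldreich et al., 1998).
- Treating such labelled samples as short descriptions is sample compression (Littlestone and Warmuth, 1986).
- Our deletion procedure follows the container method of Kleitman and Winston (1982). Its duality step is as in the dense model theorem of Reingold et al. (2008).
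- Chaining with randomised descriptions follows Audibert and Bousquet (2007).
- The lower bound uses the second-moment method (Ingster and Suslina, 2003).

## 5 CONCLUSION

The number of corruptions that an independence test can tolerate at $P$ is $n\tau(P)/2$ up to a uniform remainder. The optimal exponent of that remainder is $2/3$.

**Limitations and future work.** A factor $\log^2n$ separates our bounds. The results are information-theoretic, as we give no efficient way to evaluate $T_P$. The hard alternative in Theorem 3 depends on $n$ and is not smooth, and we do not identify the alternatives for which the remainder is $O(\sqrt n)$.

The test also needs a class of alternatives. Some such restriction is necessary even when $r=0$: for $k\gg n^2$, a sample from the graph of a random bijection of $[k]$ is indistinguishable from a uniform sample on $[k]^2$.

---

# Supplementary Material

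Appendix A proves Propositions 1 and 2, and deduces Theorem 2 from Theorem 1. Appendices B and C prove Theorems 1 and 3.

## A PROOFS OF THE TESTING GUARANTEES

**Lemma A.1 (Coupling).** *Let $X'$ be a mixture of null samples and $X$ a sample from the alternative. If they can be coupled so that $\mathbb P(d_{\rm ham}(X,X')\le2r)\ge0.9$, then $\alpha+\beta\ge0.9$ for every test.*

*Proof.* On the stated event, corrupt both samples into a common data set within distance $r$ of each. Otherwise leave them unchanged. Call the results $\hat X'$ and $\hat X$. If $\varphi$ is the rejection probability of the test, then $\alpha+\beta\ge\mathbb E[\varphi(\hat X')+1-\varphi(\hat X)]\ge0.9$. ∎

### A.1 Proof of Proposition 1

Choose a product measure $Q$ with $d_{\rm TV}(P,Q)\le\tau(P)+1/(2\sqrt n)$, and couple the observations maximally and independently. By Hoeffding's inequality, the number of disagreements exceeds $n\tau(P)+2\sqrt n$ with probability at most $e^{-9/2}$. Apply Lemma A.1. ∎

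### A.2 Proof of Proposition 2

Choose $E$ with $P(E)-Q(E)=d_{\rm TV}(P,Q)$, and let $T=\sum_i(\mathbf 1_E(Y_i)-\mathbf 1_E(Z_i))$. Its mean is $0$ under the null and $n\,d_{\rm TV}(P,Q)$ under the alternative. Corruption moves it by at most $r$. Each one-sided deviation of size $t$ has probability at most $e^{-t^2/n}$. Rejecting when $T>r+\sqrt{n\log(1/\alpha)}$ proves the first claim.

For the second, couple $(P,Q)$ with the null $(P,P)$ as in Section A.1. ∎

### A.3 Proof of Theorem 2

(i) Fix $x$. Composing $\pi$ with a transposition changes $T_{P_j}(x^\pi)$ by at most $2$. The martingale that reveals $\pi(1),\dots,\pi(n)$ therefore has increments bounded by $2$. Azuma's inequality and Theorem 1(ii) give
$$\mathbb P_\pi\big(T_{P_j}(x^\pi)>t\big)\le e^{-t^2/(8n)}.$$
A clean null sample $X$ has the same law as $X^\pi$, and corruption adds at most $r$ to each statistic. A union bound over $j$ proves (i).

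(ii) Let $d_{\rm TV}(P,P_j)\le\eta$. A maximal coupling gives $\mathbb E_{P^n}T_{P_j}\ge\mathbb E_{P_j^n}T_{P_j}-n\eta$. Also $\tau(P_j)\ge\tau(P)-\eta$. By McDiarmid's inequality, with probability at least $1-\beta$, the statistic on the corrupted sample is at least
$$n(\tau(P)-2\eta)-Cn^{2/3}\log^2n-\sqrt{n\log(1/\beta)/2}-r.$$
This exceeds the threshold under the stated condition. ∎

## B PROOF OF THEOREM 1

For bounded $n$ we may take $T_P=0$. We therefore assume that $n$ exceeds a large absolute constant.

### B.1 Reduction to a finite agreement inequality

We first reduce to finite spaces. Identify $\mathcal Y$ and $\mathcal Z$ with Borel subsets of $\{0,1\}^{\mathbb N}$, and let $P^{(m)}$ be the law of the first $m$ digits of both variables. Then
$$\liminf_m\tau(P^{(m)})\ge\tau(P).$$

To see this, choose optimal product measures for $P^{(m)}$ along a subsequence attaining the limit inferior. A further subsequence converges on all cylinders to a product measure $Q$. At every finite level, the distance between $P$ and $Q$ is at most the limit inferior, so the same holds for $d_{\rm TV}(P,Q)$. Mapping each coordinate back into $\mathcal Y$ or $\mathcal Z$, by a map that fixes that set, keeps $Q$ a product and does not increase the distance.

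We may thus quantise both variables at a cost of at most $1/n$ in $\tau(P)$. Properties (i) and (ii) are preserved under composition with the quantiser. After merging cells of zero mass into other cells, we may assume that $\mathcal Y,\mathcal Z$ are finite and that $P_Y,P_Z$ have full support. Put
$$\omega=1-\tau(P),\qquad \ell(y,z)=\frac{P(y,z)}{P_Y(y)P_Z(z)}.$$

**Proposition B.1 (Agreement inequality).** *There is a function $\Gamma\ge0$ on data sets with $\mathbb E_{P^n}\Gamma\lesssim\sqrt n$. For each data set $x$, there is a function $\Gamma'_x\ge0$ on permutations with $\mathbb E_\pi\Gamma'_x\lesssim n^{2/3}\log n$. For all $\tilde x,x,\pi$, they satisfy*
$$n-d_{\rm ham}(\tilde x,x^\pi)\le n\omega+Cn^{2/3}\log^2n+\Gamma(\tilde x)+\Gamma'_x(\pi).$$

Theorem 1 follows by taking, with $C_1$ large enough,
$$T_P(x)=\max_{\tilde x}\{n-d_{\rm ham}(\tilde x,x)-\Gamma(\tilde x)\}-n\omega-C_1n^{2/3}\log^2n.$$
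Property (i) is immediate, (ii) follows from the proposition, and (iii) follows by choosing $\tilde x=x$.

The rest of this appendix proves Proposition B.1. Fix $\varepsilon=2^{-K}$ with
$$n^{-1/3}\log n\le\varepsilon<2n^{-1/3}\log n,$$
and let $S=n^{-2}\mathbb Z\cap[-n,n]$.

### B.2 Balanced witnesses

For real labels $s,t$, let $\phi(y,z;s,t)$ be the truncation to $[0,1]$ of
$$n\min\{\log\ell(y,z)-s-t,\ \log n-s,\ \log n-t\},$$
with value $0$ when $\ell(y,z)=0$. It is non-increasing and $n$-Lipschitz in each label. Moreover,
$$\phi>0\ \Longrightarrow\ \ell>e^{s+t},\tag{1}$$
$$\phi<1\ \Longrightarrow\ \ell\le e^{1/n}e^{s+t}\ \text{ or }\ \max(e^s,e^t)\ge n/2.\tag{2}$$

For functions $u,v$, write $\phi_{u,v}(y,z)=\phi(y,z;u(y),v(z))$. Call $(u,v)$ *normalised* if $\bar q_Y=e^uP_Y$ and $\bar q_Z=e^vP_Z$ are probability measures. Every normalised pair satisfies
$$P(1-\phi_{u,v})+(\bar q_Y\times\bar q_Z)\phi_{u,v}\le\omega+6/n.\tag{3}$$
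Indeed, by (1), the integrand $\ell(1-\phi)+e^{u+v}\phi$ is always at most $\ell$. By (1) and (2), it is at most $e^{1/n}\min(\ell,e^{u+v})$ outside $\{\max(e^u,e^v)\ge n/2\}$. That set has $P$-mass at most $4/n$ by Markov's inequality.

**Lemma B.2 (Balanced witness).** *Let $q_Y,q_Z$ be probability measures. There are a normalised pair $(u,v)$ and numbers $\lambda,\mu\in[0,1]$ such that the functions*
$$F(y,s)=\tfrac12\int\phi(y,z;s,v(z))\,(q_Z+\bar q_Z)(dz),$$
$$G(z,t)=\tfrac12\int\phi(y,z;u(y),t)\,(q_Y+\bar q_Y)(dy)$$
*have the following properties.*

*(i) $F(y,u(y))=\lambda+\varepsilon u(y)$ and $G(z,v(z))=\mu+\varepsilon v(z)$ for all $y,z$.*

*(ii) $-1/\varepsilon\le u,v\le\log n$.*

*(iii) If $u^\circ(y)$ is the solution $s$ of $F(y,s)-\lambda-\varepsilon s=2\varepsilon$, then*
$$(q_Y\times q_Z)\phi_{u^\circ,v}+P(1-\phi_{u,v})\le\omega+C\varepsilon\log n.$$

*Proof.* Consider the pairs $(e^u,e^v)$ of probability densities with respect to $P_Y,P_Z$ that take values in $[e^{-1/\varepsilon},e^{1/\varepsilon}]$. They form a compact convex set. Map such a pair to the probability densities proportional to
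$$e^{F(y,u(y))/\varepsilon}\quad\text{and}\quad e^{G(z,v(z))/\varepsilon}.$$
Since $F,G\in[0,1]$, the normalising constants lie in $[1,e^{1/\varepsilon}]$. The map is thus a continuous self-map. Brouwer's theorem gives (i) and the lower bounds in (ii).

If $u(y)\ge\log n$, then $F(y,u(y))=0$, contradicting (i). The same applies to $v$, which proves (ii).

By bilinearity,
$$(q_Y\times q_Z-\bar q_Y\times\bar q_Z)\phi_{u,v}=\int F(y,u(y))\,d(q_Y-\bar q_Y)+\int G(z,v(z))\,d(q_Z-\bar q_Z).$$
The first integral equals $\varepsilon(q_Yu-\bar q_Yu)$. Here $q_Yu\le\log n$, and $\bar q_Yu\ge0$ because it is a relative entropy. The second integral is treated in the same way, so the sum is at most $2\varepsilon\log n$.

Finally, $u^\circ\le u$ and $F(y,u^\circ(y))-F(y,u(y))\le2\varepsilon$. Hence $(q_Y\times q_Z)(\phi_{u^\circ,v}-\phi_{u,v})\le4\varepsilon$. Combining these bounds with (3) gives (iii). ∎

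### B.3 Control of the permuted sample

Fix a data set $x=((y_i,z_i))_{i\le n}$. For each pair of non-empty sets $A,B\subset[n]$, fix an output of Lemma B.2 for the empirical measures of $(y_i)_{i\in A}$ and $(z_j)_{j\in B}$.

Only the points shared with $\tilde x$ can be used to describe a witness on the side of $\tilde x$. We therefore shrink $A$ and $B$ until the shared points can stand in for all of their points.

For a probability vector $b$ on $[n]$, define
$$D_b(y,s)=\Big|\sum_jb_j\,\phi(y,z_j;s,v(z_j))-\frac1{|B|}\sum_{j\in B}\phi(y,z_j;s,v(z_j))\Big|.$$
Say that $J\subset B$ *represents* $B$ if some $b$ supported on $J$ satisfies $\sup_{|s|\le n}D_b(y,s)\le\varepsilon$ at all the points $y_1,\dots,y_n$, and at every $y$ outside a set of $P_Y$-mass at most $1/n$. Define "$I$ represents $A$" symmetrically, with a vector $a$. Both notions refer to the witness fixed for $(A,B)$.

**Lemma B.3 (Containers).** *Let $H=C\varepsilon^{-2}\log^2n$ and $t(A,B)=\log\big(n^2/(|A||B|)\big)$. There is a family $\mathcal C_x$ of pairs $(A,B)$ with*
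$$\sum_{(A,B)\in\mathcal C_x}e^{-Ht(A,B)-2}\le1\tag{4}$$
*and the following property. For all non-empty $I,J\subset[n]$, some $(A,B)\in\mathcal C_x$ has $I\subset A$ and $J\subset B$, with $I$ representing $A$ and $J$ representing $B$.*

*Proof.* Start from $A=B=[n]$. We show how to shrink $B$ when $J$ does not represent it. The step for $A$ is symmetric.

*A finite set of test points.* At most $(n^2+1)^n$ probability vectors $b$ have entries in $n^{-2}\mathbb Z$. For each of them, consider the set $\{y:\sup_{|s|\le n}D_b(y,s)>\varepsilon\}$. Since
$$(n^2+1)^n(1-1/n)^{n^3-n}<1,$$
random sampling from $P_Y$ gives a set $\mathcal Y_0\supset\{y_1,\dots,y_n\}$, of size at most $n^3$, that meets each of these sets whose mass exceeds $1/n$. Fix one such $\mathcal Y_0$ for each $(A,B)$, independently of $I,J$.

Suppose that some $b$ supported on $J$ had $D_b\le\varepsilon/2$ on $\mathcal Y_0\times S$. Rounding $b$ to entries in $n^{-2}\mathbb Z$, and passing from $S$ to $[-n,n]$, costs $O(1/n)$. The choice of $\mathcal Y_0$ would then show that $J$ represents $B$. So no such $b$ exists.

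*Deletion.* Consider the functions
$$j\mapsto\pm\phi(y,z_j;s,v(z_j)),\qquad(y,s)\in\mathcal Y_0\times S.$$
By the minimax theorem, some convex combination $h$ of them has average over $B$ greater than $M+\varepsilon/2$, where $M=\max_Jh$.

Let $\rho(\delta)$ be the fraction of $B$ on which $h>M+\delta$. Then
$$\int_{\varepsilon/4}^\infty\rho(\delta)\,d\delta>\frac\varepsilon4=\int_{\varepsilon/4}^\infty\frac{\varepsilon^2}{16\delta^2}\,d\delta.$$
Hence $\rho(\delta)\ge\varepsilon^2/(16\delta^2)$ for some $\delta\in[\varepsilon/4,2]$.

By Hoeffding's inequality, some average $\tilde h$ of $m=\lceil16\delta^{-2}\log n\rceil$ of the listed functions is within $\delta/2$ of $h$ on $B$. Replace $B$ by
$$B'=\{j\in B:\tilde h(j)\le\max_J\tilde h\}.$$
This keeps $J$ and deletes a fraction at least $\rho(\delta)$ of $B$.

*Description length.* Given $(A,B)$, the step is specified by its type (row or column), by $m$, by the $m$ functions, and by an index attaining $\max_J\tilde h$. The number of bits needed is
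$$O(m\log n)\lesssim\varepsilon^{-2}(\log^2n)\,\rho(\delta)\le\varepsilon^{-2}(\log^2n)\log(|B|/|B'|).$$

Repeat until both representation properties hold. The process terminates because a set shrinks at each step. The lengths telescope. With a stop symbol, the final pairs therefore have a prefix code of lengths at most $Ht(A,B)+2$. Let $\mathcal C_x$ be the set of final pairs over all $I,J$. Kraft's inequality gives (4). ∎

For $(A,B)\in\mathcal C_x$, using the witness of that pair, put
$$\Lambda_{A,B}=(q_Y\times q_Z)\phi_{u^\circ,v},\qquad V_{A,B}(\pi)=\sum_{i\in A,\ \pi(i)\in B}\phi_{u^\circ,v}(y_i,z_{\pi(i)}).$$
Define
$$\Gamma'_x(\pi)=\max_{(A,B)\in\mathcal C_x}\big(V_{A,B}(\pi)-n\Lambda_{A,B}\big)_+.$$

**Lemma B.4.** $\mathbb E_\pi\Gamma'_x\lesssim n^{2/3}\log n$.

*Proof.* We use Chatterjee (2007, Proposition 1.1): if $c_{ij}\in[0,1]$, $\pi$ is uniform and $V=\sum_ic_{i\pi(i)}$, then
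$$\mathbb P(|V-\mathbb EV|\ge w)\le2\exp\Big(-\frac{w^2}{4\mathbb EV+2w}\Big).$$
In particular, $V\le\mathbb EV+2\sqrt{\gamma\,\mathbb EV}+2\gamma$ with probability at least $1-2e^{-\gamma}$.

Write $\Lambda=\Lambda_{A,B}\le1$ and $t=t(A,B)$, so that $\mathbb EV_{A,B}=n\Lambda e^{-t}$. Apply the bound with $\gamma=Ht+s+2$. By (4), it holds for all pairs simultaneously with probability at least $1-2e^{-s}$.

Since
$$2\sqrt{n\Lambda e^{-t}Ht}\le n\Lambda te^{-t}+H\qquad\text{and}\qquad(1+t)e^{-t}\le1,$$
we obtain on that event
$$V_{A,B}\le n\Lambda+H+2Ht+2\sqrt{n(s+2)}+2(s+2).$$
As $t\le2\log n$, integrating the tail gives $\mathbb E\Gamma'_x\lesssim H\log n+\sqrt n\lesssim n^{2/3}\log n$. ∎

### B.4 Sketches of a witness

For $k=1,\dots,K$, put $\varepsilon_k=2^{-k}$ and $m_k=\lceil64\varepsilon_k^{-2}\log n\rceil$.

**Sketches.** A *column pin* is either an index in $[n]$ or a point of $\mathcal Z$, together with a label in $S$. Given a data set $\tilde x$, the index $i$ stands for the point $\tilde z_i$. Row pins are defined in the same way. A *level-$k$ sketch* consists of $m_k$ column pins, $m_k$ row pins, and two numbers $\hat\lambda,\hat\mu\in S$.

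Under the *reference law*, all these components are independent. A pin is a uniform index with probability $1/2$, and is otherwise drawn from the corresponding marginal of $P$. The labels and $\hat\lambda,\hat\mu$ are uniform on $S$.

**Decoding.** Let $(Z_l,t_l)$ be the points and labels of the column pins, and set
$$\hat F(y,s)=\frac1{m_k}\sum_l\phi(y,Z_l;s,t_l).$$
The function $s\mapsto\hat F(y,s)-\hat\lambda-\varepsilon s$ is a decreasing bijection of $\mathbb R$. Let $u^-(y)<u^+(y)$ be the points where it equals $\varepsilon_k$ and $-\varepsilon_k$. Define $\hat G$ and $v^-<v^+$ symmetrically.

Call a normalised pair $(u,v)$ *compatible* with the sketch if the following hold outside sets of $P_Y$-mass and $P_Z$-mass at most $2/n$, respectively:
$$u^-(y)\le u(y)\le u^+(y),\qquad\int(\phi_{u^-,v}-\phi_{u^+,v})(y,z)\,e^{v(z)}P_Z(dz)\le8\varepsilon_k,\tag{5}$$
$$v^-(z)\le v(z)\le v^+(z),\qquad\int(\phi_{u,v^-}-\phi_{u,v^+})(y,z)\,e^{u(y)}P_Y(dy)\le8\varepsilon_k.\tag{6}$$

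The decoded function $h_k$ is defined as follows.

- For $1\le k<K$, choose a compatible pair $(u',v')$ by a fixed rule depending only on $k,u^\pm,v^\pm$, and set $h_k=\phi_{u',v'}$. If there is none, set $h_k=0$.
- Set $h_K=\phi_{u^-,v^+}$ and $h_0=0$.

For a fixed sketch, $h_k$ depends on $\tilde x$ only through the pinned indices. It does not depend on $x$ or $\pi$.

**Encoding.** Now fix $\tilde x,x,\pi$, and let
$$I=\{i:\tilde x_i=(y_i,z_{\pi(i)})\}.$$
Proposition B.1 is trivial if $I$ is empty, so assume that it is not. Apply Lemma B.3 with $J=\pi(I)$. This gives $(A,B)$, its witness $(u,v,\lambda,\mu)$, and representing vectors $a,b$.

Draw independent sketches at all levels, with independent pins, as follows. With probability $1/2$, a column pin is an index $i\in I$ drawn with probabilities $b_{\pi(i)}$. Otherwise it is a point drawn from $e^vP_Z$. Its label is the value of $v$ at that point, rounded to $S$. Row pins use $a$ and $e^uP_Y$. The numbers $\hat\lambda,\hat\mu$ are $\lambda,\mu$ rounded to $S$.

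Write $\mathbb E_*$ for expectation over these sketches. Since $e^u,e^v\le n$ and $|S|\le3n^3$,
$$\text{the level-}k\text{ sketch has density at most }e^{Cm_k\log n}\text{ with respect to the reference law.}\tag{7}$$

**Lemma B.5 (Accuracy).** *For each $k\ge1$, with probability at least $1-4/n^2$,*
$$P|h_k-\phi_{u,v}|\le C\varepsilon_k.$$
*For $k=K$, on the same event, $h_K(\tilde x_i)\le\phi_{u^\circ,v}(\tilde x_i)$ for all $i\in I$.*

*Proof.* Call $y$ *accurate* if
$$\sup_{|s|\le n}\big|(\hat F(y,s)-\hat\lambda)-(F(y,s)-\lambda)\big|\le\varepsilon_k,$$
and define accurate columns symmetrically.

Consider a point $y$ at which the representation bound holds. Replacing $q_Z$ by $b$ changes $F(y,\cdot)$ by at most $\varepsilon/2$. Rounding the labels, $\lambda$ and $s$ costs $O(1/n)$. By Hoeffding's inequality and a union bound over $S$, the sampling error is at most $\varepsilon_k/4$, except with probability $n^{-3}$. So $y$ is accurate with probability at least $1-n^{-3}$.

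A union bound and Markov's inequality now give an event of probability at least $1-4/n^2$ on which all $y_i$ and $z_j$ are accurate, and the inaccurate points have marginal mass at most $2/n$ on each side. We work on this event.

We have $|u^\pm|\le2/\varepsilon\le n$. At an accurate $y$, the function $F(y,s)-\lambda-\varepsilon s$ therefore lies in $[0,2\varepsilon_k]$ at $s=u^-(y)$, and in $[-2\varepsilon_k,0]$ at $s=u^+(y)$. It vanishes at $s=u(y)$. Thus $u^-\le u\le u^+$ there, and
$$F(y,u^-)-F(y,u^+)+\varepsilon(u^+-u^-)\le4\varepsilon_k.\tag{8}$$
This gives (5), and (6) follows symmetrically. So $(u,v)$ is compatible.

We shall use the following consequence of (2). If $\phi(y,z;s,t)\ne\phi(y,z;s',t')$, and all four labels are below $\log(n/2)$, then
$$\ell(y,z)\le2e^{\max(s,s')+\max(t,t')}.\tag{9}$$

*The case $k<K$.* Both $(u,v)$ and $(u',v')$ are normalised and compatible. Their exceptional sets, together with the sets where a label is at least $\log(n/2)$, have $P$-mass $O(1/n)$. By (9) and (5),
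$$P|\phi_{u,v}-\phi_{u',v}|\le2\int(e^u+e^{u'})\,8\varepsilon_k\,dP_Y+O(1/n)\lesssim\varepsilon_k.$$
In the same way, (9) and (6) for the pair $(u',v')$ give $P|\phi_{u',v}-\phi_{u',v'}|\lesssim\varepsilon_k$.

*The case $k=K$.* At accurate points, both $h_K$ and $\phi_{u,v}$ lie between $\phi_{u,v^+}$ and $\phi_{u^-,v}$. The column version of (8) gives $v^+\le v+4$ there.

By (9), outside a set of $P$-mass $O(1/n)$, we have $\ell\le2e^4e^{u+v}$ wherever the two bounding functions differ. Write their difference as
$$(\phi_{u^-,v}-\phi_{u,v})+(\phi_{u,v}-\phi_{u,v^+}).$$
Applying (5) to the first term and (6) to the second yields $P|h_K-\phi_{u,v}|\lesssim\varepsilon$.

Finally, at accurate points $u^-\ge u^\circ$ and $v^+\ge v$, so $h_K\le\phi_{u^\circ,v}$. Both coordinates of $\tilde x_i$ are accurate for every $i\in I$. ∎

### B.5 Control of the alternative sample

For $k=1,\dots,K$, put
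$$\Delta_k=h_k-h_{k-1},\qquad W_k=\sum_{i=1}^n\big(P\Delta_k-\Delta_k(\tilde x_i)\big),\qquad\theta_k=(\varepsilon/\varepsilon_k)^{3/2}\le1.$$

Fix the sketches at levels $k$ and $k-1$. They pin at most $4m_k$ indices, each of which contributes at most $2$ to $W_k$. Let $\tilde x\sim P^n$ and condition on the pinned observations. Then $\Delta_k$ is fixed, and the other observations are i.i.d. Since $|\Delta_k|\le1$ and $e^s\le1+s+s^2$ on $[-1,1]$,
$$\mathbb E_{P^n}\exp\big(\theta_kW_k-n\theta_k^2P|\Delta_k|-8m_k\big)\le1.$$

With $\mathbb E_{\rm ref}$ denoting expectation over independent sketches from the reference laws, define
$$\Gamma_k(\tilde x)=\frac1{\theta_k}\log\Big(1+\mathbb E_{\rm ref}\exp\big(\theta_kW_k-n\theta_k^2P|\Delta_k|-8m_k\big)\Big),\qquad\Gamma=\sum_{k=1}^K\Gamma_k.$$
This is a non-negative function of $\tilde x$ alone. By Jensen's inequality,
$$\mathbb E_{P^n}\Gamma\le\sum_k\frac{\log2}{\theta_k}\lesssim\varepsilon^{-3/2}\le\sqrt n.$$

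Return to the fixed $\tilde x,x,\pi$ of Section B.4. Jensen's inequality and (7) give
$$\mathbb E_*W_k\le\Gamma_k(\tilde x)+n\theta_k\,\mathbb E_*P|\Delta_k|+\frac{Cm_k\log n}{\theta_k}.$$
By Lemma B.5, $\mathbb E_*P|\Delta_k|\lesssim\varepsilon_k$; for $k=1$ this is trivial. The last two terms are therefore at most
$$C\big(n\varepsilon+\varepsilon^{-2}\log^2n\big)(\varepsilon/\varepsilon_k)^{1/2}.$$
These bounds form a geometric series in $k$, and $\varepsilon^{-2}\log^2n\le n\varepsilon$. Hence $\sum_k\mathbb E_*W_k\le\Gamma(\tilde x)+Cn\varepsilon$.

We have $\sum_i(1-h_K(\tilde x_i))=nP(1-h_K)+\sum_kW_k$. One more use of Lemma B.5 gives
$$\mathbb E_*\sum_{i=1}^n\big(1-h_K(\tilde x_i)\big)\le nP(1-\phi_{u,v})+\Gamma(\tilde x)+Cn\varepsilon.\tag{10}$$

### B.6 Proof of Proposition B.1

Since $I\subset A$ and $\pi(I)\subset B$, the last part of Lemma B.5 gives
$$\mathbb E_*\sum_{i\in I}h_K(\tilde x_i)\le V_{A,B}(\pi)+1\le n\Lambda_{A,B}+\Gamma'_x(\pi)+1.$$
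Add this to (10). As $h_K\le1$, the left-hand sides sum to at least $|I|$. Lemma B.2(iii) then yields
$$|I|\le n\omega+Cn\varepsilon\log n+\Gamma(\tilde x)+\Gamma'_x(\pi).$$
Here $|I|=n-d_{\rm ham}(\tilde x,x^\pi)$ and $n\varepsilon\log n\le2n^{2/3}\log^2n$. The expectation bounds were proved in Lemma B.4 and Section B.5. This proves Proposition B.1, and hence Theorem 1. ∎

## C PROOF OF THEOREM 3

### C.1 The alternative

Let $R$ be the power of two in $[n^{2/3},2n^{2/3})$, and let $\mathsf H$ be an $R\times R$ Hadamard matrix. Then $\mathsf O=\mathsf H/\sqrt R$ is orthogonal. Put
$$p=\frac1{72\sqrt R},\qquad w=\frac1{144}+\frac38+\frac p2.$$

Take $\mathcal Y=\mathcal Z=[R]\times\{\pm1\}\times(0,1]$, with the uniform probability measure. Each space can be identified with the unit interval. Integrals below are taken with respect to these uniform measures. A *block* is a set on which the first two coordinates are fixed.

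For $y=(i,\sigma,y')$ and $z=(j,\sigma',z')$, define
$$\chi(y,z)=\sigma\sigma'\mathsf H_{ij},\qquad U(y,z)=\lceil Dz'\rceil\,y'\bmod1,$$
where the large integer $D$ will be chosen last. The kernel $\chi$ has zero row and column means, and its operator norm on $L^2$ is $R^{-1/2}$. On each product of two blocks, $U$ is uniform on $[0,1)$.

Let $P$ have density $\ell=L_\chi(U)$, where, for $\chi=\pm1$, the function $L_\chi$ on $[0,1)$ is defined by:

- $L_\chi(s)=2s/p$ for $s<p$;
- $L_\chi=2$ on the next interval, of length $3/8-p/2$;
- $L_\chi=36$ on the next interval, of length $(1+\chi)/144$;
- $L_\chi=0$ elsewhere.

Since $\int_0^1L_\chi=1+\chi/4$, this is a probability density. For $p\le1/24$ and $0\le q\le36$,
$$\int_0^1\min(L_\chi(s),q)\,ds\le wq+\frac{\chi q}{144}-\frac p4q^2.\tag{11}$$
Equality holds for $q\le2$. For $q\in[2,36]$, the right side exceeds the left by $(q-2)(3/8-pq/4)\ge0$.

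### C.2 Its distance from independence

**Lemma C.1.** *For each sufficiently large $n$, as $D\to\infty$,*
$$1-\tau(P)\le w-p/4+o(1).$$

*Proof.* Let $\psi$ be a bounded function on $[0,1)$ with mean zero. We claim that the kernel $\psi(\lceil Dz'\rceil y'\bmod1)$ has operator norm tending to zero. For $\psi(s)=e^{2\pi\mathrm iks}$ with $k\ne0$, orthogonality in $y'$ shows that the norm is $D^{-1/2}$. The general case follows by approximating $\psi$ in $L^2$ by trigonometric polynomials, because the Hilbert–Schmidt norm of the kernel is $\|\psi\|_2$.

The claim has two consequences, both uniform as $D\to\infty$.

1. The $P$-mass of any set of rows, or of columns, is its uniform measure plus $o(1)$.
2. For $0\le f,g\le6$, the integral $\int\min(\ell,fg)$ changes by $o(1)$ if $U$ is replaced by an independent uniform variable. To see this, round $f,g$ to a fixed fine grid and apply the claim to their level sets within each pair of blocks.

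In computing $\tau(P)$, it suffices to consider product measures with probability densities $f,g$, since singular parts have no overlap with $P$. Let $\tilde f=f\mathbf 1_{f\le6}$ and $\tilde g=g\mathbf 1_{g\le6}$. Denote their means by $m_f,m_g$ and their standard deviations by $s_f,s_g\le3$. Put $m=m_fm_g$.

Each of the sets $\{f>6\}$ and $\{g>6\}$ has measure at most $(1-m)/6$. Using (11) and $R^{-1/2}/144=p/2$, we get
$$\int\min(\ell,fg)\le\frac{1-m}3+wm+\frac p2s_fs_g-\frac p4(m_f^2+s_f^2)(m_g^2+s_g^2)+o(1).$$
The last product is at least $m^2+2m\,s_fs_g$. Since $s_fs_g\le9$ and $1-m^2\le2(1-m)$, the right side is at most
$$w-\frac p4+(1-m)\Big(\frac13-w+5p\Big)+o(1).$$
For large $n$ we have $1/3-w+5p<0$. ∎

### C.3 Perturbations that are closer to independence

Let $\gamma$ be a standard Gaussian vector in $\mathbb R^R$, and let $\gamma'=\mathsf O^\top\gamma$, which is also standard Gaussian. For a small absolute constant $a>0$, let $\xi_i$ and $\xi'_j$ be the truncations of $a\gamma_i$ and $a\gamma'_j$ to $[-1/4,1/4]$. Extend them to functions by $\xi(y)=\sigma\xi_i$ and $\xi'(z)=\sigma'\xi'_j$. Both functions have mean zero.

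Define probability measures $Q_\gamma$ and $P_\gamma$ by the densities
$$q=(1+\xi)(1+\xi')\qquad\text{and}\qquad\ell\cdot\big(1+\xi\xi'\mathbf 1_{U<p}\big).$$
The measure $Q_\gamma$ is a product.

**Lemma C.2.** *There are absolute constants $a,c_0>0$ such that, with probability tending to one as $n\to\infty$, for every $D$,*
$$1-d_{\rm TV}(P_\gamma,Q_\gamma)\ge w-p/4+c_0p.$$

*Proof.* Put $\vartheta=1+\xi\xi'$. Then $q\le25/16\le\min(2,2\vartheta)$. On each product of blocks, conditionally on $U<p$, the density of $P_\gamma$ is uniform on $[0,2\vartheta]$. The calculation behind (11) gives exactly
$$1-d_{\rm TV}(P_\gamma,Q_\gamma)=w+\frac1{144}\int\chi\,\xi\xi'-\frac p4\int\frac{q^2}{\vartheta}.$$
Since $q=\vartheta+\xi+\xi'$, this equals
$$w-\frac p4+\frac p4\left[\frac2R\,\xi^\top\mathsf O\xi'-\int\frac{(\xi+\xi')^2}{1+\xi\xi'}\right],\tag{12}$$
where the first term in the bracket uses the vectors $(\xi_i)$ and $(\xi'_j)$.

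Let $\nu=\mathbb E\xi_1^2$ and $\zeta=\mathbb E(a\gamma_1-\xi_1)^2$. As $a\to0$, we have $\nu=a^2+O(a^6)$ and $\zeta=O(a^6)$.

Because $\mathsf O\gamma'=\gamma$,
$$\|\xi-\mathsf O\xi'\|\le\|\xi-a\gamma\|+\|\xi'-a\gamma'\|.$$
The law of large numbers, applied to $\gamma$ and $\gamma'$ separately, gives
$$\frac2R\,\xi^\top\mathsf O\xi'=\frac{\|\xi\|^2+\|\xi'\|^2-\|\xi-\mathsf O\xi'\|^2}R\ge2\nu-4\zeta-o_{\mathbb P}(1).$$

The integral in (12) is a continuous functional of the empirical distributions of $(\xi_i)$ and $(\xi'_j)$. It converges in probability to
$$\mathbb E\frac{(\xi_1+\xi_2)^2}{1+\xi_1\xi_2}=2\nu-2\nu^2+O(a^6),$$
where we used $1/(1+s)=1-s+s^2/(1+s)$.

The bracket in (12) is thus at least $2a^4-O(a^6)-o_{\mathbb P}(1)$. Fix $a$ small enough and take $c_0=a^4/4$. ∎

### C.4 The perturbations are undetectable

**Lemma C.3.** $d_{\rm TV}(\mathbb E_\gamma P_\gamma^n,P^n)\le0.01$.

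*Proof.* Let $\tilde\gamma$ be an independent copy of $\gamma$, and put
$$M=\frac1R\sum_i\xi_i\tilde\xi_i,\qquad M'=\frac1R\sum_j\xi'_j\tilde\xi'_j.$$
Since $\int_0^pL_\chi=p$,
$$\int\frac{dP_\gamma}{dP}\frac{dP_{\tilde\gamma}}{dP}\,dP=1+pMM'.$$

The variables $M,M'$ have the same law. Each is an average of $R$ independent centred variables bounded by $1/16$, so it is sub-Gaussian with variance proxy $1/(256R)$. Using $MM'\le(M^2+M'^2)/2$ and the Cauchy–Schwarz inequality,
$$\mathbb E(1+pMM')^n\le\mathbb Ee^{npM^2}\le\Big(1-\frac{np}{128R}\Big)^{-1/2}.$$
The left side is one plus the chi-squared divergence of the mixture from $P^n$. As $np/R\le1/72$, that divergence is below $10^{-4}$, which proves the claim. ∎

### C.5 Conclusion

For each large $n$, use Lemma C.1 to choose $D$ with
$$1-\tau(P)\le w-p/4+c_0p/4.$$
In particular, $\tau(P)\ge1/2$. By Lemma C.2, with probability tending to one,
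$$d_{\rm TV}(P_\gamma,Q_\gamma)\le\tau(P)-\tfrac34c_0p.$$

Given $\gamma$, couple $X'\sim Q_\gamma^n$ and $X''\sim P_\gamma^n$ maximally and independently across observations. Since $np\ge n^{2/3}/(72\sqrt2)$ is much larger than $\sqrt n$, Hoeffding's inequality gives
$$d_{\rm ham}(X',X'')\le n\tau(P)-\tfrac12c_0np$$
with probability tending to one.

By Lemma C.3, we can extend the coupling by a sample $X\sim P^n$ that equals $X''$ with probability at least $0.99$. The sample $X'$ is a mixture of null samples. Lemma A.1 now proves Theorem 3, with $c=c_0/(144\sqrt2)$. ∎
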